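# When is approachability slow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite repeated game with vector payoffs, every approachable convex set can be approached at rate $1/\sqrt n$. Mannor and Perchet proposed one sufficient condition for this rate to be unavoidable and another for the rate $1/n$ to be achievable. We give a one-stage condition that is necessary and sufficient for the minimax rate to be $1/\sqrt n$, for every closed convex set in every dimension. Under this condition, a single strategy of Nature forces the rate $1/(\sqrt n\log n)$ at all stages. The logarithm can be removed for polyhedra in the plane, but not in general, even for a point of $\mathbb R^3$. We also show that the condition proposed for the rate $1/n$ yields $\log n/n$, and in general nothing better.

## Introduction

Blackwell (1956) showed that a player can steer her average payoff to a closed convex set exactly when she can do so, in one stage and in expectation, for each half-space containing it. The expected distance after $n$ stages is then $O(n^{-1/2})$. For some targets this bound is tight, and for others it is far from the truth.

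Mannor and Perchet (2013) asked how to tell these cases apart. They call a set *fast approachable* if one strategy of the player keeps the expected distance below $\kappa/n$. They call it *slow approachable* if one strategy of Nature keeps it above $\kappa/\sqrt n$. Their main result (Theorem 6, whose proof is only outlined) concerns minimal approachable sets. It states that a condition named (FAB) implies the first property and that a condition named (MAB) implies the second. The two conditions are not complementary. The authors also point out a possible gap between minmax and maxmin: the player might be unable to converge quickly even though no single strategy of Nature forces the slow rate.

Faster rates have since been obtained under other assumptions. Shimkin (2016) proved the rate $\log n/n$ for targets with smooth boundary, but for payoffs averaged over the player's randomization; we deal with realized payoffs. Reductions such as those of Abernethy et al. (2011) and Dann et al. (2024) compare rates between problems, whereas we ask which rate a given target has. In repeated games with incomplete information, Zamir (1971) found error terms of orders $1/\sqrt n$, $\log n/n$ and $1/n$. Nowik and Zamir (2002) studied the corresponding minmax versus maxmin question in that setting.

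**Contributions.** We multiply the positive payoffs of each of Blackwell's half-space games by $1+\eta$, and call the target *fragile* if the largest resulting value is of order $\eta$. Fragility is equivalent to the minimax rate being $n^{-1/2}$, with no assumption of minimality or regularity.

We then determine the worst-case gap between minmax and maxmin at this rate. It is exactly a factor $\log n$, and it disappears for planar polyhedra, for which fragility characterizes slow approachability. For other sets we do not obtain an exact criterion for removing the logarithm, but we give a sufficient condition strictly weaker than (MAB).

Finally, we show that the (FAB) half of the theorem of Mannor and Perchet fails as stated, and we prove its sharp replacement.

## 1. Model and definitions

The player and Nature have finite action sets $\mathcal I$ and $\mathcal J$, of sizes $I$ and $J$. The payoff is $r:\mathcal I\times\mathcal J\to\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. We rescale so that $\|r(i,j)\|\le 1/2$.

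At stage $t$, the actions $i_t,j_t$ are drawn independently given the past, according to behavioral strategies $\sigma,\tau$, and are then observed. By Kuhn's theorem, Nature may also make an initial private random draw. We write $S_n=\sum_{t\le n}r(i_t,j_t)$ and $\bar r_n=S_n/n$. The positive and negative parts of a real number are $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

### Approachability and its rates

For a real matrix $g$ on $\mathcal I\times\mathcal J$, extended bilinearly, let $\operatorname{val}(g)=\min_{x\in\Delta(\mathcal I)}\max_{y\in\Delta(\mathcal J)}g(x,y)$. Let $\mathcal C$ be a nonempty closed convex set with support function $h(q)=\sup_{c\in\mathcal C}\langle q,c\rangle$. When $h(q)<\infty$, the *projected game* in direction $q$ is
$$g_q(i,j)=\langle q,r(i,j)\rangle-h(q).$$
Blackwell's theorem states that $\mathcal C$ is approachable if and only if $\operatorname{val}(g_q)\le0$ for all such $q$. We assume this throughout, and set
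$$D_n=n\,d_{\mathcal C}(\bar r_n),\qquad v_n=\inf_\sigma\sup_\tau\mathbb E_{\sigma,\tau}\big[d_{\mathcal C}(\bar r_n)\big].$$
In $v_n$, both sides may tailor their strategies to $n$. The next definition asks for one strategy that works at every stage.

**Definition 1.** *The player* guarantees *a sequence $(a_n)$ if there are $\sigma$ and $\kappa$ with $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\le\kappa a_n$ for all $\tau$ and $n$. Nature* guarantees *$(a_n)$ if there are $\tau$ and $\kappa>0$ with $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\ge\kappa a_n$ for all $\sigma$ and $n$.*

Thus $\mathcal C$ is fast approachable when the player guarantees $1/n$, and slow approachable when Nature guarantees $1/\sqrt n$.

### Some convex and semialgebraic geometry

We gather the projected games in the set of matrices
$$\mathcal P=\big\{\langle q,r(\cdot,\cdot)\rangle-b\ :\ \|q\|\le1,\ h(q)\le b\le1/2\big\}.$$
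Being approachable, $\mathcal C$ contains a point of norm at most $1/2$, so $h\ge-1/2$ on the unit ball. Hence $\mathcal P$ is convex and compact, and it contains $0$. Each $g\in\mathcal P$ satisfies $\operatorname{val}(g)\le0$, and its entries lie in $[-1,1]$ and differ by at most $1$.

Let $G_n(g)=\sum_{t\le n}g(i_t,j_t)$, which is linear in $g$. The formula $d_{\mathcal C}(z)=\max_{\|q\|\le1}\{\langle q,z\rangle-h(q)\}$ gives
$$D_n=\max_{g\in\mathcal P}G_n(g).\tag{1}$$
In particular, if the stages are cut into blocks, $D_n$ is at most the sum of the corresponding quantities for the blocks.

We use three standard facts about semialgebraic sets, a class that includes polyhedra (Bochnak et al., 1998; van den Dries, 1998).

- First-order formulas in semialgebraic data define semialgebraic sets, and first-order sentences with rational coefficients are decidable.
- A semialgebraic correspondence with nonempty values has a semialgebraic selection.
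- A semialgebraic function on $(0,1]$ is continuous and monotone near $0$. There it either vanishes identically or is equivalent to $at^\alpha$, for some $a\ne0$ and $\alpha\in\mathbb Q$.

### A refinement of Blackwell's condition

A *normal* is a vector $q$ for which the supremum defining $h(q)$ is attained. The conditions of Mannor and Perchet read as follows.

- **(FAB)** There is $\delta>0$ such that, for every unit normal $q$, either $g_q$ has a nonpositive row or $\operatorname{val}(g_q)<-\delta$.
- **(MAB)** For some unit normal $q$, $\operatorname{val}(g_q)=0$ and each row of $\mathcal I^*$ has a positive entry in a column of $\mathcal J^*$. Here $\mathcal I^*$ and $\mathcal J^*$ are the unions of the supports of the optimal mixed actions in $g_q$.

The normalization of $q$ in (FAB) is implicit in their paper. Without it, homogeneity would rule out the second alternative, on which their Example 3 relies.

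Let $g^+$ be the entrywise positive part of $g$, so that $g^+(i,y)=\sum_jy_j\,g(i,j)^+$.

**Definition 2.** *For $\eta\in(0,1]$, let*
$$\Lambda(\eta)=\max_{g\in\mathcal P}\operatorname{val}(g+\eta g^+).$$
*The set $\mathcal C$ is* fragile *if $\inf_{0<\eta\le1}\Lambda(\eta)/\eta>0$.*

The function $\Lambda$ is nondecreasing and $0\le\Lambda(\eta)\le\eta$. So fragility is equivalent to $\liminf_{\eta\to0}\Lambda(\eta)/\eta>0$.

The map $g\mapsto\operatorname{val}(g+\eta g^+)$ is monotone and positively homogeneous. Moreover, $g_q\in\mathcal P$ whenever $\|q\|\le 1$ and $g_q$ has a positive entry. Therefore
$$\Lambda(\eta)=\sup\Big(\{0\}\cup\big\{\operatorname{val}(g_q+\eta g_q^+):\|q\|=1,\ h(q)<\infty\big\}\Big),\tag{2}$$
and the supremum is attained.

By the minimax theorem, $\Lambda(\eta)\ge\omega\eta$ if and only if there is a pair $(g,y)\in\mathcal P\times\Delta(\mathcal J)$ with
$$g(i,y)+\eta\,g^+(i,y)\ge\omega\eta\qquad\text{for all }i\in\mathcal I.\tag{3}$$
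We call such a pair an *$(\omega,\eta)$-witness*.

### Main results

We begin with two bounds for a fixed horizon.

**Proposition 3.** *Let $n\ge1$ and $\eta,\omega\in(0,1]$.*

*i. The player has a strategy such that, against every $\tau$ and for all $t\le n$,*
$$\mathbb E[D_t]\le n\Lambda(\eta)+\frac{5IJ}{\eta}\log(2+n\eta^2).\tag{4}$$

*ii. Let $(g,y)$ be an $(\omega,\eta)$-witness, with $\eta\sqrt n\le\omega/2$. If Nature plays $y$ at every stage, then $\mathbb E[G_n(g)^+]\ge n\omega\eta/8$ for every $\sigma$.*

**Theorem 4.** *Let $\mathcal C\subset\mathbb R^d$ be closed, convex and approachable.*

*i. One has $v_n=\Theta(n^{-1/2})$ if and only if $\mathcal C$ is fragile. One has $v_n=o(n^{-1/2})$ if and only if $\Lambda(\eta)=o(\eta)$, and in that case the player guarantees a sequence that is $o(n^{-1/2})$.*

*ii. Every slow approachable set is fragile. Conversely, if $\mathcal C$ is fragile, Nature guarantees $1/(\sqrt n\log(n+1))$. This is optimal: there is a game in which $\{0\}\subset\mathbb R^3$ is fragile, but Nature guarantees no sequence $(a_n)$ with $a_n\sqrt n\log n\to\infty$.*

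*iii. An approachable polyhedron of $\mathbb R^2$ is slow approachable if and only if it is fragile. In any dimension, $\mathcal C$ is slow approachable as soon as one matrix $g\in\mathcal P$ satisfies $\inf_{0<\eta\le1}\operatorname{val}(g+\eta g^+)/\eta>0$. This condition is strictly weaker than (MAB).*

*iv. If $\Lambda(\eta)=0$ for some $\eta>0$, in particular under (FAB), the player guarantees $\log(n+1)/n$. This is optimal: there is a game in which $\{0\}\subset\mathbb R^2$ satisfies (FAB) and $v_n=\Theta(\log n/n)$.*

The table summarizes the classification. Its last two columns are equivalences.

| $\Lambda(\eta)$ near $0$ | $0$ (includes FAB) | $o(\eta)$ | $\Theta(\eta)$ (includes MAB) |
|---|---|---|---|
| $v_n$ | $O(\log n/n)$ | $o(n^{-1/2})$ | $\Theta(n^{-1/2})$ |

All our examples are singletons, so they are minimal approachable sets. For semialgebraic targets, the converse in (ii) becomes an equivalence.

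**Corollary 5.** *An approachable closed convex semialgebraic set is fragile if and only if Nature guarantees $1/(\sqrt n\log(n+1))$. If it is not fragile, the player guarantees $n^{-1/2-\varepsilon}$ for some $\varepsilon>0$. For rational data, one can decide which case holds.*

## 2. Bounds for a fixed horizon: proof of Proposition 3

### 2.1. The first claim

As in Abernethy et al. (2011), Shimkin (2016) and Kwon (2021), an online learning algorithm selects the projected game to be played. We use a regularized leader with an entropy for signed variables, of the kind found in Cutkosky and Boahen (2017) and Ghai et al. (2020). We apply it to the *entries* of the projected game rather than to the direction $q$, so that the error at each stage is proportional to the entry that is realized.

Put $\lambda=1/(n\eta^2)$, $\beta=\eta/(2+2\eta)$ and $\gamma=\beta/(1-\beta)=\eta/(2+\eta)$. Let $\psi$ be the even convex function with
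$$\psi(0)=\psi'(0)=0,\qquad\psi''(s)=\frac1{\beta(|s|+\lambda)},$$
and let $\Psi(g)=\sum_{i,j}\psi(g(i,j))$. On $\mathcal P$ we have
$$0\le\Psi\le IJ\,\psi'(1)\le\frac{4IJ}\eta\log(1+n\eta^2).$$

Define $\Phi_t=\max_{g\in\mathcal P}\{G_t(g)-\Psi(g)\}$, so that $\Phi_0=0$. At stage $t$, the player takes the matrix $f_t$ that attains $\Phi_{t-1}$ and plays an optimal mixed action of $f_t+\eta f_t^+$.

Let $B_\psi(s',s)=\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge0$. The first-order optimality condition at $f_t$ gives, for every $g\in\mathcal P$,
$$G_{t-1}(g)-\Psi(g)\le\Phi_{t-1}-\sum_{i,j}B_\psi\big(g(i,j),f_t(i,j)\big).$$
Keeping only the term $(i_t,j_t)$ and writing $s=f_t(i_t,j_t)$, we get
$$\Phi_t-\Phi_{t-1}\le\max_{s'\in\mathbb R}\{s'-B_\psi(s',s)\}.$$
The maximum is attained at $s'=s+\zeta$, where $\zeta>0$ satisfies
$$1=\psi'(s+\zeta)-\psi'(s)\ge\frac{\zeta}{\beta(|s|+\zeta+\lambda)}.$$
Thus $\zeta\le\gamma(|s|+\lambda)$. Since $|s|=2s^+-s$ and $2\gamma=(1-\gamma)\eta$,
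$$\Phi_t-\Phi_{t-1}\le s+\gamma(|s|+\lambda)=(1-\gamma)(s+\eta s^+)+\gamma\lambda.$$

By the choice of the mixed action, the conditional expectation of $s+\eta s^+$ is at most $\Lambda(\eta)$. Hence $\mathbb E[\Phi_t]\le n\Lambda(\eta)+1/(2\eta)$ for $t\le n$. By (1), $D_t\le\Phi_t+\max_{\mathcal P}\Psi$, and (4) follows. ∎

### 2.2. The second claim

The player can obtain a negative drift only by accepting variance. The classical fourth-moment argument shows that this variance costs her more than the drift saves.

Let $\mu_t=g(i_t,y)$ and $\xi_t=g(i_t,j_t)-\mu_t$. Given the past and $i_t$, the variable $\xi_t$ is centered and bounded by $1$; let $V_t$ be its conditional variance. Then
$$g^+(i_t,y)\le\mu_t^++\frac{\sqrt{V_t}}2\le\mu_t^++\frac\omega2+\frac{V_t}{8\omega}.$$
With $a=\eta/(8\omega)$, inequality (3) gives $\mu_t+\eta\mu_t^+\ge\omega\eta/2-aV_t$. Whatever the sign of $\mu_t$, it follows that $\mu_t\ge\omega\eta/4-aV_t$. Writing $M_t=\sum_{m\le t}\xi_m$, we obtain
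$$G_n(g)\ge\frac{n\omega\eta}4+M_n-a\sum_{t\le n}V_t.\tag{5}$$

Let $Q=\mathbb E[M_n^2]=\mathbb E\sum_{t\le n}V_t$. Expanding $M_t^4$ and using $4|M_{t-1}\xi_t^3|\le2M_{t-1}^2\xi_t^2+2\xi_t^4$ yields
$$\mathbb E[M_t^4]-\mathbb E[M_{t-1}^4]\le8\,\mathbb E[M_{t-1}^2]+3\,\mathbb E[\xi_t^2]\le8Q.$$
So $\mathbb E[M_n^4]\le8nQ$. Hölder's inequality $Q\le(\mathbb E|M_n|)^{2/3}(\mathbb E[M_n^4])^{1/3}$ now gives
$$\mathbb E[M_n^+]=\tfrac12\mathbb E|M_n|\ge\frac Q{6\sqrt n}\ge2aQ,$$
where the last step uses $\eta\sqrt n\le\omega/2$.

Taking positive parts in (5) gives $\mathbb E[G_n(g)^+]\ge\mathbb E[M_n^+]-aQ\ge aQ$. Taking expectations directly gives $\mathbb E[G_n(g)^+]\ge n\omega\eta/4-aQ$. Adding the two inequalities proves the claim. ∎

## 3. From one horizon to all horizons: proof of Theorem 4

The examples announced in the theorem are given in Section 4. Here we prove everything else.

### 3.1. The minimax rate and the player's guarantees

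**Proof of (i).** Since $\Lambda(\eta)\le\eta$, taking $\eta=n^{-1/2}$ in (4) recovers $v_n=O(n^{-1/2})$. If $\Lambda(\eta)\ge\omega\eta$ for all $\eta$, Proposition 3(ii) with $\eta=\omega/(2\sqrt n)$ gives $v_n\ge\omega^2/(16\sqrt n)$.

If $\mathcal C$ is not fragile, take $\eta_m\to0$ with $\Lambda(\eta_m)/\eta_m\to0$. Fix $A\ge1$ and put $n_m=\lceil A^2/\eta_m^2\rceil$. By (4),
$$\limsup_m\sqrt{n_m}\,v_{n_m}\le5IJ\,\frac{\log(2+A^2)}A.$$
As $A$ is arbitrary, $\liminf_n\sqrt n\,v_n=0$.

Suppose that $\Lambda(\eta)=o(\eta)$, and let $B_n$ be the infimum over $\eta$ of the right side of (4). Taking $\eta=A/\sqrt n$ with $A$ arbitrarily large shows that $B_n=o(\sqrt n)$. The player restarts on blocks of lengths $1,2,4,\dots$, using on each block an $\eta$ that attains the infimum up to a factor $2$. Then
$$\mathbb E[D_n]\le2\sum_{2^k\le n}B_{2^k}=o(\sqrt n).\tag{6}$$

If instead $\Lambda(\eta_m)\ge\omega\eta_m$ for some $\omega>0$ and $\eta_m\to0$, apply Proposition 3(ii) with $n_m=\lfloor\omega^2/(4\eta_m^2)\rfloor$. It gives $\limsup_n\sqrt n\,v_n\ge\omega^2/16$. ∎

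**Proof of (iv).** Suppose that $\Lambda(\eta)=0$. The player keeps this $\eta$ and restarts on blocks of lengths $2^{2^k}$, $k\ge0$. By (4), block $k$ contributes $O(2^k)$. A block $k\ge1$ has begun by stage $n$ only if $2^{k-1}\le\log_2n$. Hence $\mathbb E[D_n]=O(\log(n+1))$.

Assume (FAB) and let $\eta=\min(\delta,1)$. For a unit normal $q$, either $g_q$ has a nonpositive row or $\operatorname{val}(g_q)+\eta\le0$. In both cases $\operatorname{val}(g_q+\eta g_q^+)\le0$.

Every point in the relative interior of the domain of $h$ is a normal, and $h$ is continuous along segments of its domain (Rockafellar, 1970, Sections 7 and 23). So the inequality extends to every $q$ with $h(q)<\infty$, and $\Lambda(\eta)=0$ by (2). ∎

### 3.2. A single strategy for Nature

Given $\omega\in(0,1]$, put
$$\eta_k=\omega2^{-k-1},\qquad c=\omega^2/256.$$
We say that stage $n$ has *scale* $k$ if $4^{k-1}<n\le4^k$.

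Let $(g_k,y_k)$ be an $(\omega,\eta_k)$-witness. Suppose that Nature plays $y_k$ on the stages of $(s,n]$, where $4^k/8\le n-s\le4^k$. Proposition 3(ii), applied conditionally on the first $s$ stages, gives
$$\mathbb E\big[G_n(g_k)^+\big]\ge2c\,2^k-\mathbb E\big[G_s(g_k)^-\big].\tag{7}$$

It suffices to establish Nature's guarantees for all $n$ beyond a threshold that does not depend on $\sigma$. Indeed, by (3), every row of a witness matrix has a positive entry. If Nature plays uniformly, then with probability at least $J^{-n}$ she hits a largest entry of the chosen row at each of the first $n$ stages. Thus $\inf_\sigma\mathbb E[D_n]>0$ for each $n$. An initial fair coin toss between uniform play and her main strategy then covers the finitely many remaining stages.

**Proof of (ii).** A slow approachable set has $v_n\ge\kappa/\sqrt n$, so it is fragile by (i).

Conversely, let $\mathcal C$ be fragile, and choose $\omega$ and witnesses $(g_k,y_k)$ for all $k$. Let $W_k=(\lfloor c2^k\rfloor,4^k]$. If Nature plays $y_k$ throughout $W_k$, then (1) and (7) give
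$$\mathbb E[D_n]\ge c2^k\ge c\sqrt n\qquad\text{for every $n$ of scale $k$},$$
whatever happened before $W_k$.

Nature selects disjoint windows by the standard device of a randomly shifted geometric schedule. Fix $l_0$ with $c\,2^{3^{l_0}}\ge1$. Draw $U$ uniformly in $[0,1)$ and let $k_l=\lfloor3^{l+U}\rfloor$ for $l\ge l_0$. Since $k_{l+1}\ge3k_l$, we have $c2^{k_{l+1}}\ge4^{k_l}$, so the windows $W_{k_l}$ are disjoint. Nature plays $y_{k_l}$ on $W_{k_l}$ and arbitrarily elsewhere.

Each $k\ge3^{l_0}$ is selected with probability $\log_3(1+1/k)\ge1/(2k)$. Hence $\mathbb E[D_n]\ge c\sqrt n/(2k)$ for $n$ of scale $k$. Since $k\le1+\log_4n$, this is the required guarantee. ∎

**Proof of Corollary 5.** The function $\Lambda$ is semialgebraic. If $\mathcal C$ is not fragile, then $\Lambda(\eta)=O(\eta^{1+\alpha})$ for some $\alpha>0$. The choice $\eta=n^{-1/(2+\alpha)}$ gives $B_n=O(n^{1/(2+\alpha)}\log(n+1))$. By (6), the player guarantees $n^{-1/2-\varepsilon}$ for some $\varepsilon>0$, so Nature does not guarantee $1/(\sqrt n\log(n+1))$. The other implication is Theorem 4(ii). Finally, fragility is a first-order sentence in the data. ∎

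### 3.3. Removing the logarithm

The windows above are far apart because playing $y_k$ may make $G(g_l)$ very negative for $l>k$. When the witness matrices are aligned, such a debt comes with a surplus in an extrapolated direction, which Nature can then preserve.

**Lemma 6.** *Suppose that there are $\omega\in(0,1]$, $B\ge0$, $g_\infty\in\mathcal P$ and, for all $k\ge k_0$, $(\omega,\eta_k)$-witnesses $(g_k,y_k)$ such that:*

*(a) $g_l$ lies in the segment $[g_\infty,g_k]$ whenever $l\ge k$;*

*(b) $\hat g_k=2g_k-g_\infty$ belongs to $\mathcal P$, and $\operatorname{val}\ge-B2^{-k}$ on $[g_\infty,\hat g_k]$.*

*Then $\mathcal C$ is slow approachable.*

**Proof.** We may assume that $B2^{-k_0}\le1$. Put $H=B+3$, $A=2H+1$ and $K=A+H+5$. Fix an integer $p\ge3$ with $2K2^{-p}<c$.

FIRST PART: A HOLDING STRATEGY. This is Blackwell's strategy, used by Nature. Fix $k$, let $b=B2^{-k}$, and set
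$$w_t=\big(G_t(g_\infty)+bt,\ G_t(\hat g_k)+bt\big).$$
Let $w_t^-$ be the vector of negative parts. When $w_t^-\neq0$, Nature plays optimally in the convex combination of $g_\infty$ and $\hat g_k$ with weights proportional to $w_t^-$. Otherwise she plays arbitrarily.

By (b), $\langle w_t^-,w_{t+1}-w_t\rangle$ has nonnegative conditional expectation. Also $\|w_{t+1}^-\|\le\|w_t^--(w_{t+1}-w_t)\|$ and $\|w_{t+1}-w_t\|^2\le8$. Hence $\mathbb E\|w_m^-\|^2\le8m$, and for $m\le4^k$,
$$\mathbb E\Big[\max_{g\in[g_\infty,\hat g_k]}G_m(g)^-\Big]\le bm+\sqrt{8m}\le H2^k.\tag{8}$$

SECOND PART: NATURE'S STRATEGY. Nature draws $k_1$ uniformly from $\{k_0+p,\dots,k_0+2p-1\}$. We condition on this draw and call the scales $k_1,k_1+p,k_1+2p,\dots$ *active*. The block of an active scale $k$ is $(s_k,4^k]$, where $s_k=4^{k-p}$. These blocks are consecutive, and play before the first one is arbitrary.

Within the block of $k$, write
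$$X_t=G_t(g_\infty),\qquad Y_t=G_t(g_k),\qquad Z_t=G_t(\hat g_k)=2Y_t-X_t.$$
Let $T$ be the first $t\ge s_k$ such that $Z_t\ge A2^k$ or $t=4^k$. Nature plays $y_k$ on $(s_k,T]$. On $(T,4^k]$ she plays the holding strategy, started afresh at $T$.

THIRD PART: DEBTS STAY SMALL. Let $\ell_k=\mathbb E[\max(X_{s_k}^-,Y_{s_k}^-)]$. On $(s_k,T]$, the increments of $Y$ have conditional mean at least $-\eta_k$, by (3), and conditional variance at most $1$. Therefore
$$\mathbb E[Y_T^-]\le\ell_k+\eta_k4^k+2^k\le\ell_k+2\cdot2^k.$$
Either $T=s_k$ or $Z_T\le A2^k+1$. Since $X_T=2Y_T-Z_T$, in both cases
$$\max(X_T^-,Y_T^-)\le X_{s_k}^-+2Y_T^-+(A+1)2^k.$$
Applying (8) after $T$, and using $g_{k+p}\in[g_\infty,g_k]$, we obtain
$$\ell_{k+p}\le3\ell_k+K2^k.$$
Since $3\cdot2^{-p}\le1/2$, this gives
$$2^{-(k+p)}\ell_{k+p}\le\tfrac12\,2^{-k}\ell_k+K2^{-p}.$$
We have $\ell_{k_1}\le s_{k_1}$ and $2K2^{-p}<c$. Hence $\ell_k\le c2^k$ for all active $k$ beyond a threshold that does not depend on $\sigma$.

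FOURTH PART: THE GAIN. Fix such a $k$ and a stage $n$ of scale $k$. Consider an auxiliary play that agrees with the real one up to $T$. After $T$, Nature continues with $y_k$ and the player uses an optimal mixed action of $g_k$. Let $\tilde Y$ denote $G(g_k)$ in this play. By (7),
$$\mathbb E[\tilde Y_n^+]\ge2c2^k-\ell_k\ge c2^k.$$

On $\{T\ge n\}$ we have $D_n\ge\tilde Y_n^+$. On $\{T<n\}$ we have $Z_T\ge A2^k$, and we condition on the history $\mathcal F_T$. Since $\operatorname{val}(g_k)\le0$, the later increments of $\tilde Y$ have nonpositive conditional mean, so
$$\mathbb E[\tilde Y_n^+\mid\mathcal F_T]\le Y_T^++2^k.$$
In the real play, (1) and (8) give
$$\mathbb E[D_n\mid\mathcal F_T]\ge\max(Y_T,Z_T)-H2^k\ge\frac{Y_T^++A2^k}2-H2^k=\frac{Y_T^++2^k}2.$$
Thus $\mathbb E[D_n]\ge\frac12\mathbb E[\tilde Y_n^+]\ge c\sqrt n/2$.

Every large scale is active with probability $1/p$. So, unconditionally, $\mathbb E[D_n]\ge c\sqrt n/(2p)$ for all large $n$. ∎

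**Proof of (iii).** If one matrix $g$ serves for all $\eta$, then letting $\eta\to0$ shows that $\operatorname{val}(g)=0$. Lemma 6 applies with $g_k=g_\infty=g$ and $B=0$.

This covers (MAB). By strict complementarity (Goldman and Tucker, 1956), Nature has an optimal $y$ in $g_q$ with support $\mathcal J^*$ such that $g_q(i,y)>0$ for all $i\notin\mathcal I^*$. Under (MAB), every row therefore satisfies $g_q(i,y)\ge0$ and $g_q^+(i,y)>0$. So (3) holds for all $\eta$, with $\omega=\min_ig_q^+(i,y)$.

Now let $\mathcal C\subset\mathbb R^2$ be a polyhedron. Fragility is necessary by (ii). Conversely, suppose that $\Lambda(\eta)\ge2\omega\eta$ for all $\eta$. The set
$$\Sigma=\{q:\ |q_1|+|q_2|=1,\ h(q)\le1/2\}$$
is a finite union of closed segments. On each of them, $q\mapsto g_q$ is affine with values in $\mathcal P$.

Rescaling a maximizer in (2) by a factor in $[1/\sqrt2,1]$ gives a point $q(\eta)\in\Sigma$ with
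$$\operatorname{val}\big(g_{q(\eta)}+\eta g_{q(\eta)}^+\big)\ge\omega\eta.$$
Choose $q(\cdot)$ semialgebraic. For small $\eta$, it stays in one segment and moves monotonically along it. So
$$q(\eta)=q_\infty+\delta(\eta)e,$$
where $\delta\ge0$ is nondecreasing, $\delta(0+)=0$, and $[q_\infty,q_\infty+e]$ lies in that segment. If $q(\cdot)$ is constant near $0$, we take $e=0$ and $\delta=0$.

The function $\phi(t)=-\operatorname{val}(g_{q_\infty+te})$ is nonnegative, continuous and semialgebraic on $[0,1]$. It satisfies $\phi(\delta(\eta))\le\eta$, so $\phi(0)=0$. Near $0$, it either vanishes or is equivalent to $at^\alpha$ with $a,\alpha>0$. In both cases there is $B$ such that $\max_{[0,2t]}\phi\le B\phi(t)$ for small $t$.

Since $\eta_k\le2^{-k}$, the matrices $g_\infty=g_{q_\infty}$ and $g_k=g_{q(\eta_k)}$ satisfy the hypotheses of Lemma 6 for large $k$. ∎

## 4. Examples: sharpness of the main result

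In this section $\mathcal C=\{0\}$, so $D_n=\|S_n\|$. We use integer payoffs and define $\Lambda$ by (2). Dropping the normalization changes only constants, including the one in front of the logarithm in (4).

**Example 1 (slow approachable without (MAB)).** Let $d=1$ and
$$r=\begin{pmatrix}1&-1&-1\\-1&1&-1\\0&0&1\end{pmatrix}.$$
The mixed action $(\frac14,\frac14,\frac12)$ yields $0$ against every column, and $(\frac12,\frac12,0)$ yields $0$ against every row. So both projected games $\pm r$ have value $0$, and the third row belongs to $\mathcal I^*$ in both.

In $-r$, this row has no positive entry. In $r$, its only positive entry is in the third column. Adding the first two rows shows that this column is not in $\mathcal J^*$. Thus (MAB) fails.

Take $y=(\frac{1-\theta}2,\frac{1-\theta}2,\theta)$ with $\theta=\eta/5$. Against $y$, the first two rows of $r+\eta r^+$ yield $-\theta+\eta(1-\theta)/2\ge\eta/5$, and the third yields at least $\eta/5$. By Theorem 4(iii), $\{0\}$ is slow approachable. ∎

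**Example 2 ((FAB) without fast approachability).** Let $d=2$. The player chooses a row $a$ of the table below and a sign vector $s\in\{-1,1\}^2$. The payoff is the table entry multiplied coordinatewise by $s$.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $a=1$ | $(1,0)$ | $(0,1)$ | $(1,-2)$ | $(3,3)$ |
| $a=2$ | $(1,0)$ | $(0,1)$ | $(3,3)$ | $(-2,1)$ |

Write a unit vector as $q=-(s_1\alpha,s_2\beta)$ with $\alpha,\beta\ge0$. If $\alpha\ge2\beta$, the row $(1,s)$ of $g_q$ is nonpositive. If $\beta\ge2\alpha$, the row $(2,s)$ is nonpositive. Otherwise $\alpha,\beta\ge1/\sqrt5$, and the even mixture of these two rows yields at most $-1/\sqrt5$ in every column. So $\{0\}$ is approachable and satisfies (FAB).

Fix $n\ge16$ and let $m=\lfloor\log_{16}n\rfloor$. Nature plays uniformly until some coordinate of $S_t$ has absolute value at least $m/4$. She then switches for good to whichever of the columns $1$ and $2$ leaves that coordinate unchanged.

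For each action of the player, some column increases the sum of the two coordinates by at least $1$. Before the switch, this sum lies in $(-m/2,m/2)$, so $m$ consecutive such increases force a switch. Hence, if no switch has occurred yet, one occurs within the next $m$ stages with conditional probability at least $4^{-m}\ge n^{-1/2}$.

The probability of no switch by stage $n$ is therefore at most $(1-n^{-1/2})^{\lfloor n/m\rfloor}$, which tends to $0$. So $nv_n\ge(1-o(1))m/4$. Together with the upper bound in (iv), this gives $v_n=\Theta(\log n/n)$. This minimal (FAB) set is not fast approachable, contrary to Theorem 6(i) of Mannor and Perchet (2013). ∎

**Example 3 (fragile but not slow approachable).** Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. Nature chooses $(u,\epsilon)\in\{0,1\}\times\{-1,1\}$. The player has one *quiet* action, with payoff $ue_2$. She also has twelve *noisy* actions $(a,s)$, with payoff $a(u)+s\epsilon e_0$. Here $s=\pm1$ and $a(u)$ is one of the six affine maps
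$$\pm(ue_0-e_1),\qquad\pm(ue_1-e_2),\qquad-ue_2,\qquad e_0.$$

By *playing $a$* we mean playing it with a uniformly random sign $s$. The expected payoff is then $a(\theta)$, where $\theta$ is the probability that $u=1$. Mixing two opposite maps evenly yields $0$, so $\{0\}$ is approachable.

*The target is fragile.* Let $p_\theta=(1,\theta,\theta^2)$. Take $\theta^3=\eta/16$, so that $\theta\le1/2$, and let $g=\langle p_\theta,r\rangle$. Under $y$, let $u$ be Bernoulli$(\theta)$ and let $\epsilon$ be an independent fair sign.

The quiet row has $g(i,y)=\theta^3$. Each noisy row has $g(i,y)\ge-\theta^3$. It also has $g^+(i,y)\ge1/8$, because its entry is at least $1/2$ when $u=0$ and $s\epsilon=1$. So $\operatorname{val}(g+\eta g^+)\ge\eta/16$. As $\|p_\theta\|\le2$, we get $\Lambda(\eta)\ge\eta/32$.

We now show that the player can tie Nature to one value of $\theta$, and that each value is useful to Nature only near one scale.

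**Lemma 7.** *There is a constant $K_1\ge1$ with the following property. Let $0<\rho\le1/200$, $\bar\theta\in[0,1]$ and $z\in\mathbb R^3$ satisfy*
$$\|z\|\le3\rho,\qquad\langle p_\theta,z\rangle\ge\rho(\theta-\bar\theta)^2\quad\text{for all }\theta\in[0,1].$$
*Then $\{z\}$ is approachable in this game. For $0<\eta\le\rho^5$, its function $\Lambda_z$ satisfies*
$$\Lambda_z(\eta)\le K_1(\bar\theta^3+\rho\eta),\qquad\text{and}\qquad\Lambda_z(\eta)=0\ \text{ if }\ \bar\theta^3>K_1\eta.$$

**Proof.** Let $0\le\eta\le\rho^5$. Suppose that $q=(q_0,q_1,q_2)$ is a unit vector for which $g=\langle q,r-z\rangle$ has $\operatorname{val}(g+\eta g^+)>0$. Let $\theta$ be the probability of $u=1$ under an optimal mixed action of Nature in $g+\eta g^+$. The entries of $g$ are at most $3$, so each of the six maps satisfies
$$\langle q,a(\theta)\rangle>\langle q,z\rangle-3\eta.\tag{9}$$

Put $\zeta=\max(|\theta q_0-q_1|,|\theta q_1-q_2|)$. Then $|q_2-q_0\theta^2|\le2\zeta$ and $\|q-q_0p_\theta\|\le3\zeta$. The first four maps in (9) give
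$$\zeta+\langle q,z\rangle<3\eta,$$
so $\zeta\le6\rho$ and $\sqrt3\,|q_0|\ge1-18\rho$. The map $e_0$ gives $q_0>-6\rho$. Hence $q_0\ge1/2$, and
$$\langle q,z\rangle\ge\frac\rho2(\theta-\bar\theta)^2-9\rho\zeta.$$
Combining the last two displays yields
$$\zeta+\rho(\theta-\bar\theta)^2<6\eta.$$
For $\eta=0$ this is impossible, so $\{z\}$ is approachable. For $0<\eta\le\rho^5$ it gives
$$-\langle q,z\rangle\le54\rho\eta,\qquad|q_2-q_0\theta^2|\le12\eta,\qquad|\theta-\bar\theta|^3\le15\rho\eta.\tag{10}$$

The map $-ue_2$ in (9) now gives $\theta q_2\le4\eta$, so $\theta^3\le32\eta$. Thus $\bar\theta^3\le4\theta^3+60\rho\eta\le129\eta$, which proves the second assertion.

Finally, by (10), the entries of the quiet row are at most $u(\theta^2+12\eta)+54\rho\eta$. Hence
$$\operatorname{val}(g+\eta g^+)\le2(\theta^3+12\theta\eta+54\rho\eta).$$
Since $\theta^3\le4\bar\theta^3+60\rho\eta$ and $\theta\le(32\eta)^{1/3}\le4\rho$, the first assertion follows. ∎

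*Nature loses a logarithm.* Fix a behavioral strategy $\tau$ and a large integer $M$. Below, $K$ denotes absolute constants. Let $\theta_t$ be the probability that $\tau$ assigns to $u=1$ at stage $t$, given the past.

During the first $M$ stages, the player plays $ue_1-e_2$ with probability $1/2$ and $-(ue_0-e_1)$ with probability $\theta_t/2$. She splits the remaining probability evenly between two opposite maps. Her conditional expected payoff at stage $t$ is $-\frac12(\theta_t^2,-2\theta_t,1)$. Put
$$W=\frac12\sum_{t\le M}(\theta_t^2,-2\theta_t,1),\qquad\bar\theta=\frac1M\sum_{t\le M}\theta_t.$$
Orthogonality of martingale increments gives $\mathbb E\|S_M+W\|\le3\sqrt M$. Moreover $\|W\|\le3M/2$ and
$$\langle p_\theta,W\rangle=\frac12\sum_{t\le M}(\theta-\theta_t)^2\ge\frac M2(\theta-\bar\theta)^2.$$

Let $\mathcal N$ be the set of powers of $4$ in $[M^{1.02},M^{1.05}]$; its size is of order $\log M$. For $N\in\mathcal N$, Lemma 7 applies to $z=W/N$ and $\rho=M/(2N)$.

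During the next $N$ stages, the player uses Proposition 3(i) for the target $\{z\}$, with $\eta=A/\sqrt N$ for some $A\in[1,M^{0.01}]$. Note that $\eta\le M^{-1/2}\le\rho^5$ for large $M$. Conditionally on the history $\mathcal F_M$ of the first $M$ stages,
$$\frac{\mathbb E\big[\|S_{M+N}-S_M-W\|\mid\mathcal F_M\big]}{\sqrt N}\le\sqrt N\,\Lambda_z(\eta)+KA^{-1/2}.\tag{11}$$

She chooses $A$ according to $x_N=\bar\theta^3\sqrt N$.

- If $x_N<2K_1$, she takes $A=M^{0.01}$. Then $\sqrt N\Lambda_z(\eta)\le K_1(x_N+M^{-0.01})$.
- Otherwise she takes $A=\min\{M^{0.01},x_N/(2K_1)\}$. Then $\Lambda_z(\eta)=0$.

In both cases, the right side of (11) is at most
$$K\big(\min\{x_N,x_N^{-1/2}\}+M^{-0.005}\big).$$

The first $M$ stages, and hence $\bar\theta$, do not depend on $N$. The numbers $x_N$ are all zero or form a geometric progression of ratio $2$, so $\sum_{N\in\mathcal N}\min\{x_N,x_N^{-1/2}\}\le6$. Taking expectations and averaging over $\mathcal N$, we find a deterministic $N\in\mathcal N$ for which
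$$\frac{\mathbb E\|S_{M+N}\|}{\sqrt N}\le3M^{-0.01}+K\Big(\frac6{|\mathcal N|}+M^{-0.005}\Big)=O\Big(\frac1{\log M}\Big).$$

Since $M$ is arbitrarily large and $M\le N\le M^{1.05}$, every strategy $\tau$ satisfies
$$\liminf_{n\to\infty}\ \sqrt n\,\log n\ \inf_\sigma\mathbb E_{\sigma,\tau}\big[d_{\mathcal C}(\bar r_n)\big]\le K,$$
although $v_n=\Theta(n^{-1/2})$. This completes the proof of Theorem 4. ∎

## 5. Conclusion

Whether Blackwell's rate is optimal for a convex target depends only on how its half-space games react when their positive payoffs are slightly inflated. When that rate is optimal, not knowing the horizon costs Nature at most a factor $\log n$. For polyhedra, dimension three is the first in which this cost can occur.

Several questions remain. We have no exact criterion for slow approachability for curved planar sets or in dimension three and higher; Example 3 shows that fragility is not such a criterion in general. We do not know whether Nature's best guarantee for a polyhedron can lie strictly between $1/(\sqrt n\log n)$ and $1/\sqrt n$. It also remains to determine which (FAB) sets are fast approachable.
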